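# Multi-Agent Mirror Descent with Delays: Arrival Order, Geometry, and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online mirror descent in a network whose agents all receive the same gradients, with delays of at most $\tau$, and apply them in order of arrival. Dual averaging is indifferent to this order and has regret $O(\sqrt{\tau T})$. We determine what the order costs mirror descent. On the unit ball of any smooth, strongly convex, non-Euclidean norm in dimension at least three, including $\ell_p$ for $1<p<2$, the regret at the best constant learning rate is $\Theta(T/\log(T/\tau))$. When $\tau=1$, two agents and one swapped pair of messages suffice to force this rate. For projected gradient descent, the best regret is $\Theta(\tau^{1/3}T^{2/3})$ on every smooth or strongly convex body of dimension at least two. On arbitrary convex bodies it is $O(\tau^{1/4}T^{3/4})$, and an explicit body in $\mathbb R^3$ attains this rate.

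## 1. Introduction

Most first-order methods for online learning follow one of two templates. Dual averaging adds up past gradients and maps the sum to an action. Mirror descent takes a step from the previous action and projects back to the feasible set. With a constant learning rate, both have regret $O(\sqrt T)$ after $T$ rounds. They remain comparable when a single learner receives its feedback up to $\tau$ rounds late. Both then achieve $O(\sqrt{\tau T})$ (Quanrud and Khashabi, 2015; Joulani et al., 2016), which is optimal (Weinberger and Ordentlich, 2002).

In a network, the same gradients can reach different agents in different orders. Hsieh, Iutzeler, Malick and Mertikopoulos (2022) proved that dual averaging keeps its $O(\sqrt{\tau T})$ guarantee in this situation. In their Section 6.2, they observe that the output of mirror descent depends on the order of arrival, but they do not bound its regret in either direction. The observation leaves room for a benign answer, since each reordering perturbs the iterates only slightly. We therefore ask:

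*What is the regret of mirror descent when each agent processes the shared gradients in its own order of arrival?*

**Contributions and their relation to earlier work.** The answer depends on the geometry of the problem. The table gives the worst-case regret at the best constant learning rate.

| Regularizer | Feasible set | Regret | Where |
|---|---|---|---|
| Squared non-Euclidean norm | Its unit ball, $d\ge3$ | $\Theta(T/\log(T/\tau))$ | Theorem 3 |
| Euclidean | Any smooth or strongly convex body, $d\ge2$ | $\Theta(\tau^{1/3}T^{2/3})$ | Theorem 6 |
| Euclidean | Worst fixed convex body | $\Theta(\tau^{1/4}T^{3/4})$ | Theorem 9 |

Dual averaging with the same regularizer achieves $O(\sqrt{\tau T})$ in every row. Projected gradient descent also does so on polytopes, by a known theorem on the Skorokhod problem (Section 6.2).

Earlier negative results on the regret of mirror descent use varying learning rates (Orabona and Pál, 2018) or inexact updates (Schlisselberg et al., 2025). Our lower bounds hold with exact updates, linear losses and any constant learning rate, on a set that does not depend on $T$.

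Section 2 reduces the problem to the disagreement between agents. Section 3 shows that non-Euclidean projections can amplify this disagreement exponentially. Sections 4 and 5 determine how fast it can grow under Euclidean projections.

## 2. A Framework for Out-of-Order Mirror Descent

This section describes the model and the tools common to all our proofs.

### 2.1 Problem Setup

We use the protocol of Hsieh et al. (2022). Let $|\cdot|$ be the Euclidean norm and $\mathbb B(x,r)$ the closed Euclidean ball. The feasible set $X\subset\mathbb R^d$ is a convex body (compact, with nonempty interior) of diameter $D$. In round $t=1,\dots,T$, one agent is active. It plays $x_t\in X$ and incurs a convex loss $f_t(x_t)$, which generates a subgradient $g_t\in\partial f_t(x_t)$ with $|g_t|\le1$. The regret against $u\in X$ is $\sum_t (f_t(x_t)-f_t(u))$.

**Deliveries.** Fix an integer $\tau\ge1$. Each gradient $g_s$ is delivered exactly once to every agent, after round $s$ and before round $s+\tau+1$. An agent receives its messages one at a time, and its $k$-th message is $g_{\sigma(k)}$. The permutation $\sigma$ depends on the agent.

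**The algorithm.** Let $h$ be differentiable and strongly convex on $\mathbb R^d$. Every agent stores a point $x$, initialized at a common $x_0\in X$, and plays it when active. On receiving $g$, it performs the update
$$x\leftarrow\operatorname*{argmin}_{x'\in X}\ \{\eta\langle g,x'\rangle+h(x')-\langle\nabla h(x),x'\rangle\}.\tag{OMD}$$

Let $R(\eta)$ be the supremum of the regret over sets of agents, activations, deliveries, losses and comparators. Clearly $R(\eta)\le DT$. Put
$$R^\star=\inf_{\eta>0}R(\eta),\qquad N=T/\tau .$$
The letters $c,C$ denote positive constants that depend only on $X$ and $h$ and may change from line to line. The same dependence is allowed in $O(\cdot)$ and $\Theta(\cdot)$. All results hold for every $x_0$, once $N$ exceeds such a constant.

**Dual states.** The *state* of an agent is $y=\nabla h(x)$, which lies in $Y=\nabla h(X)$. Its action is $Q(y)$, where $Q=\nabla h^*$ is Lipschitz and monotone. We consider two setups. In both, (OMD) reads $y\leftarrow\Pi(y-\eta g)$.

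- *Euclidean setup.* Here $h=\frac12|\cdot|^2$ and $X$ is arbitrary. Then $Y=X$, $Q$ is the identity, and $\Pi$ is the Euclidean projection onto $X$.
- *Norm-ball setup.* Here $X$ is the unit ball of a norm $\|\cdot\|$, and $h=\frac12\|\cdot\|^2$ is assumed differentiable and strongly convex. Then $Y$ is the unit ball of the dual norm, and $\Pi(y)=y/\max(1,\|y\|_*)$. The map $Q$ is homogeneous, with $\|Q(y)\|=\|y\|_*$ and $\langle Q(y),y\rangle=\|y\|_*^2$. For $p\in\partial Y$, the vector $Q(p)$ is an outer normal of $Y$ at $p$.

In both setups, one update moves the state and the action by at most $C\eta$.

### 2.2 Main Challenge: Updates That Do Not Commute

Fix a run and an agent. Let $y_k$ be the state obtained by processing $g_1,\dots,g_k$ in this order, and let $y'_k$ be the agent's state after $k$ deliveries. Define the projection residuals $n_k,n'_k$ by
$$y_k=y_{k-1}-\eta g_k-n_k,\qquad y'_k=y'_{k-1}-\eta g_{\sigma(k)}-n'_k .$$
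The *drift* $z_k=\sum_{j\le k}(n'_j-n_j)$ is the part of the disagreement that remains after the missing gradients have arrived. Throughout, $\varepsilon=2\eta\tau$.

**Lemma 1.** *We have $|y_k-y'_k-z_k|\le\varepsilon$ for all $k$. If $|z_k|\le Z$ for all runs, agents and $k$, then*
$$R(\eta)\le C\,(1/\eta+\eta\tau T+TZ).$$

*Proof.* If $s<l$ and $g_l$ overtakes $g_s$, then $l\le s+\tau$. Write $[k]=\{1,\dots,k\}$. The sets $[k]\setminus\sigma([k])$ and $\sigma([k])\setminus[k]$ have equal size, and each index in the first is overtaken by each index in the second. Their union thus has at most $\tau+1\le2\tau$ elements. Since $y_k-y'_k-z_k=\eta\sum_{j\le k}(g_{\sigma(j)}-g_j)$, the first claim follows.

At round $t$, the active agent has received $k$ gradients, with $t-1-\tau\le k\le t-1$. Hence $|x_t-Q(y_{t-1})|\le C(Z+\eta\tau)$. The points $Q(y_{t-1})$ are the iterates of undelayed mirror descent, so the standard bound (e.g., Hazan, 2016) gives $\sum_t\langle g_t,Q(y_{t-1})-u\rangle\le C(1/\eta+\eta T)$. Convexity of the losses completes the proof. ∎

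For lower bounds, extreme learning rates are dealt with by the following lemma, proved in Appendix A.

**Lemma 2.** *(a) $R(\eta)\ge c\min(T,1/\eta)$ for all $\eta>0$. (b) For any constant $\eta_0>0$, there is $c>0$ such that $R(\eta)\ge cT$ for all $\eta\ge\eta_0$ and all large $T$.*

### 2.3 Three Moves for the Adversary

Our constructions use linear losses and two agents A and B, with states $a$ and $b$. We call $a-b$ the *gap*. Unless stated otherwise, A is active and gradients are delivered immediately. Unused rounds have zero loss. Let $m=\lceil\tau/2\rceil$.

**Slide.** Suppose $a+w,b+w\in Y$. Use $\lceil|w|/\eta\rceil$ equal gradients with sum $-w/\eta$. By convexity no projection occurs, and both states are translated by $w$.

**Kick.** Suppose that
$$|n|\le m\eta,\qquad \Pi(a+sn)=a\ \text{ for all }s\ge0,\qquad a-n,\ b-n\in Y .$$
Over $2m$ rounds, generate $m$ *outward* gradients $-n/(m\eta)$ and $m$ *inward* gradients $n/(m\eta)$. Deliver them after the last of these rounds, which is allowed because $2m\le\tau+1$.

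Agent A receives the outward gradients first. The projection absorbs them, so A ends at $a-n$. Agent B receives the inward gradients first, moves to $b-n$, and returns to $b$. We call this a kick of A along $n$, and define kicks of B symmetrically. A kick contributes zero regret, since the action is constant and the gradients sum to zero.

**Harvest.** Suppose $\mathbb B(a,\eta),\mathbb B(b,\eta)\subset Y$, and write $Q(a)-Q(b)=\delta v$ with $|v|=1$ and $\delta>0$. Let A play against the gradient $v$, and then B against $-v$. These two rounds restore both states. By monotonicity of $Q$, their regret against any comparator is
$$\langle v,Q(a)-Q(b-\eta v)\rangle\ge\delta .$$

**Remark.** In all our constructions the two agents hold the same *set* of gradients at every round. Only gradients from the same kick are reordered, and none of them was used to generate another. Both arrival orders are therefore faithful permutations in the sense of Hsieh et al. (2022).

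## 3. Mirror Descent on Non-Euclidean Balls

We begin with the norm-ball setup, where the loss is largest.

**Theorem 3.** *In the norm-ball setup, suppose that $d\ge3$ and that $\|\cdot\|$ is not induced by an inner product. Then*
$$R^\star=\Theta\big(T/\log N\big).$$
*Moreover, $R(\eta)\ge cT$ whenever $\eta\ge C\log N/T$. The lower bounds use at most two agents and one kick.*

The theorem covers the usual $\ell_p$ mirror descent for every $1<p<2$. At the learning rate $\eta=(\tau T)^{-1/2}$, which has the optimal order for a single agent, the regret is linear. For $\tau=1$, one kick means that the two arrival orders differ by a single transposition.

### 3.1 Amplifying a Disagreement

For $y\in Y$, define the linear map $P_yw=w-\langle Q(y),w\rangle y$. If $p\in\partial Y$, then $P_p$ is the projection onto the tangent hyperplane $Q(p)^\perp$ with kernel $\mathbb Rp$, and $\|P_pw\|_*\le2\|w\|_*$. The adversary can apply any of these projections to a small gap, up to a second-order error.

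**Lemma 4.** *Let $\eta\le1$ and $p\in\partial Y$. Suppose the gap $\Delta$ has norm $s=\|\Delta\|_*\le1/2$. In at most $C/\eta$ rounds without delay, the adversary can change the gap to $P_p\Delta+O(s^2)$.*

*Proof.* We may assume $s>0$. Slide B to $(1-s)p$, which is allowed because $(1-s)p+\Delta\in Y$. Then make both agents take equal steps in the direction $p$, totalling $3sp$. This takes $O(1/\eta)$ rounds, and B ends at $p$.

The state of A always has the form $a=\alpha p+\beta\Delta$ with $\alpha>0$. A step $\theta p$ adds $\theta$ to $\alpha$ and then divides both coefficients by a number in $[1,1+\theta]$. Thus $e^{-3s}\le\beta\le1$ throughout.

Agent A must reach $\partial Y$, since otherwise it would end at $(1+2s)p+\Delta\notin Y$. When $a\in\partial Y$, we have $1=\langle Q(a),a\rangle\le\alpha\langle Q(a),p\rangle+s$, so $\langle Q(a),p\rangle>0$. The next step therefore leaves $Y$ and is projected back to $\partial Y$.

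Hence the final state satisfies $\|\alpha p+\beta\Delta\|_*=1$, which gives $|\alpha-1|\le s$. As $h^*(a)=h^*(p)$ and $Q=\nabla h^*$ is Lipschitz, we get $\langle Q(p),a-p\rangle=O(s^2)$. This means $\alpha-1=-\beta\langle Q(p),\Delta\rangle+O(s^2)$. The final gap is therefore $a-p=\beta P_p\Delta+O(s^2)=P_p\Delta+O(s^2)$. ∎

We next show that products of these projections can expand every vector. We use a classical theorem of Blaschke and Kakutani (Kakutani, 1939), in the form given by James (1947); see also Amir (1986):

> If $d\ge3$, and a norm on $\mathbb R^d$ is such that every hyperplane through the origin is the range of a linear projection of norm one, then this norm is induced by an inner product.

**Lemma 5.** *Under the assumptions of Theorem 3, there is an integer $J_0$ such that every $w\in\mathbb R^d$ admits points $p_1,\dots,p_j\in\partial Y$, with $j\le J_0$, for which $\|P_{p_j}\cdots P_{p_1}w\|_*\ge3\|w\|_*$.*

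*Proof.* Let $\mathcal P$ be the set of finite products of the maps $P_p$, $p\in\partial Y$, including the identity. Put $\phi(w)=\sup_{P\in\mathcal P}\|Pw\|_*$. The set $W=\{\phi<\infty\}$ is a subspace invariant under every $P_p$.

Suppose that $W$ contains some $w\ne0$. Then it contains $w-P_pw=\langle Q(p),w\rangle p$ for all $p\in\partial Y$. The coefficient is positive for $p$ near $w/\|w\|_*$, and these points span $\mathbb R^d$. So $W=\mathbb R^d$, and $\phi$ is a norm in which every $P_p$ has norm one.

Since $Q(\partial Y)=\partial X$, every hyperplane through the origin is the range of some $P_p$. The theorem above gives $\phi(w)^2=\langle w,Sw\rangle$ for a positive definite matrix $S$. A norm-one projection in an inner product space is orthogonal, so $\langle Sp,w\rangle=0$ for all $w\in Q(p)^\perp$. Thus $\phi^2$ has zero derivative along the connected $C^1$ hypersurface $\partial Y$, and is constant on it. It follows that $\|\cdot\|_*$ is a multiple of $\phi$. Then $\|\cdot\|$ is induced by an inner product, a contradiction.

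Hence $W=\{0\}$. The open sets $\{w:\|Pw\|_*>3\|w\|_*\}$, $P\in\mathcal P$, therefore cover the compact set $\partial Y$. A finite subcover provides $J_0$. ∎

### 3.2 Proof of Theorem 3

**Lower bound.** By Lemmas 4 and 5, there is a constant $s_0\in(0,1/2)$ with the following property. If $\eta\le1$, any gap with $\|\Delta\|_*\le s_0$ can be turned, in $O(1/\eta)$ rounds, into a gap of norm between $2\|\Delta\|_*$ and $1/2$. Indeed, the total error from at most $J_0$ uses of Lemma 4 is $O(\|\Delta\|_*^2)$.

Choose $\eta_0\le1$ with $\frac12Y+\mathbb B(0,\eta_0)\subset Y$. By Lemma 2, it suffices to prove $R(\eta)\ge cT$ when $C_0\log N/T\le\eta\le\eta_0$, for a large constant $C_0$.

Slide both agents to some $p\in\partial Y$ and kick A along $sp$, where $s=\min(s_0,m\eta/|p|)\ge c/N$. Amplify the gap until its norm exceeds $s_0$, which needs $O(\log N)$ repetitions. Then slide B to the origin. Now $a\in\frac12Y$ and $|Q(a)-Q(b)|\ge\delta_0$ for a constant $\delta_0>0$.

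The kick takes at most $2T/N$ rounds and has zero regret. The other moves take at most $C_1\log N/\eta\le(C_1/C_0)T$ rounds, where $C_1$ does not depend on $C_0$. Each of these rounds has regret at least $-D$. For large $C_0$ and $N$, at least half of the rounds remain for harvesting, and
$$R(\eta)\ge\delta_0\lfloor T/4\rfloor-D(C_1/C_0)T\ge cT .$$

**Upper bound.** Following a device of Lions and Sznitman (1984), we measure the drift in a state-dependent metric. For $y\in Y$, let
$$M(y)=P_y^\top P_y+Q(y)Q(y)^\top .$$
This matrix is Lipschitz in $y$. It is positive definite, since $P_yw=0$ and $\langle Q(y),w\rangle=0$ force $w=0$. By compactness, $cI\preceq M(y)\preceq CI$. For $y\in\partial Y$ we have $M(y)y=Q(y)$.

The residuals are $n_k=\lambda_ky_k$ and $n'_k=\lambda'_ky'_k$, with $0\le\lambda_k,\lambda'_k\le C\eta$. Each coefficient vanishes unless the corresponding state lies on $\partial Y$. Assume $\varepsilon\le1$ and put $V_k=\langle z_k,M(y_k)z_k\rangle$. Convexity of the quadratic form and the Lipschitz property of $M$ give
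$$V_k\le(1+C\eta)V_{k-1}+2\langle z_k,M(y_k)(n'_k-n_k)\rangle .$$
The last inner product equals
$$\lambda'_k\langle z_k,Q(y'_k)\rangle-\lambda_k\langle z_k,Q(y_k)\rangle+\lambda'_k\langle z_k,(M(y_k)-M(y'_k))y'_k\rangle .$$

If $\lambda_k>0$, then $\langle Q(y_k),y_k-y'_k\rangle\ge0$, so the second term is at most $C\eta\varepsilon$ by Lemma 1. The first term is bounded in the same way. The third is at most $C\eta|z_k|(|z_k|+\varepsilon)$. For a fixed constant $C_2$, we obtain
$$V_k\le(1+C_2\eta)V_{k-1}+C_2\eta(V_k+\varepsilon).$$
If $C_2\eta\le1/2$, then $V_k+\varepsilon\le(1+4C_2\eta)(V_{k-1}+\varepsilon)$, and so $V_k\le\varepsilon e^{4C_2\eta T}$.

Take $\eta=\log N/(8C_2T)$. Both smallness conditions hold for large $N$, and $|z_k|\le CN^{-1/4}\sqrt{\log N}$. Lemma 1 yields $R(\eta)\le CT/\log N$. ∎

## 4. Projected Gradient Descent on Curved Sets

We now turn to the Euclidean setup. Projections are nonexpansive here, so the gap can grow only through repeated reordering.

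Write $\mathrm{NC}(x)$ for the outer normal cone of $X$ at $x$. We call $X$ *smooth* if $X=X_0+\mathbb B(0,r)$ for some compact convex set $X_0$ and some $r>0$. We call it *strongly convex* if there is $\rho>0$ such that
$$\langle n,x-x'\rangle\ge\frac{|n|\,|x-x'|^2}{2\rho}\qquad\text{for all }x,x'\in X,\ n\in\mathrm{NC}(x).$$
For example, $\ell_p$ balls are strongly convex for $1<p\le2$ and smooth for $2\le p<\infty$.

**Theorem 6.** *In the Euclidean setup, let $d\ge2$ and let $X$ be smooth or strongly convex. Then $R^\star=\Theta(\tau^{1/3}T^{2/3})$. For every $\eta>0$,*
$$R(\eta)\ge c\min\{T,\ 1/\eta+T\sqrt{\eta\tau}\},\tag{1}$$
*and this bound is tight for every $\eta$ when $X$ is strongly convex.*

On the Euclidean ball, the single-agent tuning $\eta=(\tau T)^{-1/2}$ thus gives regret $\Theta(\tau^{1/4}T^{3/4})$. After a linear change of variables, the theorem also gives $R^\star$ for the inner product norms excluded from Theorem 3. The norm-ball setup is therefore completely classified for $d\ge3$.

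### 4.1 Bounding the Drift

In the Euclidean setup, $n_k\in\mathrm{NC}(y_k)$, $n'_k\in\mathrm{NC}(y'_k)$ and $|n_k|,|n'_k|\le\eta$. Lemma 1 gives a discrete form of an inequality of Tanaka (1979):
$$|z_k|^2-|z_{k-1}|^2\le2\langle z_k,n'_k-n_k\rangle\le2\varepsilon(|n_k|+|n'_k|)-2\langle y_k-y'_k,n_k-n'_k\rangle .\tag{2}$$

*Proof of the upper bounds in Theorem 6.* Let $Z=\max_k|z_k|$.

**Strongly convex sets.** The right side of (2) is at most $(|n_k|+|n'_k|)(2\varepsilon-|y_k-y'_k|^2/\rho)$. So $|z_k|>|z_{k-1}|$ implies $|y_k-y'_k|\le\sqrt{2\rho\varepsilon}$. By induction, $Z\le\sqrt{2\rho\varepsilon}+\varepsilon$. Lemma 1 and the bound $R(\eta)\le DT$ now match (1).

**Smooth sets.** Let $\nu(x)=(x-\Pi_{X_0}(x))/r$, where $\Pi_{X_0}$ is the projection onto $X_0$. This map is monotone and $1/r$-Lipschitz, and $|\nu|\le1$ on $X$. Each $x\in X$ lies in $\mathbb B(\Pi_{X_0}(x),r)\subset X$, so any unit normal to $X$ at $x$ equals $\nu(x)$. Writing $\nu_k=\nu(y_k)$ and $\nu'_k=\nu(y'_k)$, we have $n_k=\lambda_k\nu_k$ and $n'_k=\lambda'_k\nu'_k$, where $\lambda_k=|n_k|$ and $\lambda'_k=|n'_k|$. Also,
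$$|\nu_k-\nu'_k|\le\gamma:=(Z+\varepsilon)/r .$$

Let $\chi$ clip a real number to $[-\varepsilon,\varepsilon]$, and define
$$V(z,\nu)=\tfrac12|z|^2-\int_0^{\langle z,\nu\rangle}\chi(s)\,ds .$$
For $|\nu|\le1$, this function is convex in $z$ and is at least $\frac12|z|^2-\varepsilon|z|$. With $s=\langle z_k,\nu_k\rangle$ and $s'=\langle z_k,\nu'_k\rangle$, convexity gives
$$V(z_k,\nu_k)-V(z_{k-1},\nu_k)\le\lambda'_k\big(s'-\chi(s)\langle\nu_k,\nu'_k\rangle\big)-\lambda_k\big(s-\chi(s)|\nu_k|^2\big).$$

If $\lambda_k>0$, then $\nu_k$ is a unit normal at $y_k$, so $s\ge-\varepsilon$ by Lemma 1. Hence $s\ge\chi(s)$, and the second term can be dropped.

If $\lambda'_k>0$, then likewise $|\nu'_k|=1$ and $s'\le\varepsilon$, so $s'\le\chi(s')$. Monotonicity of $\nu$ and Lemma 1 give $s'\le s+\varepsilon\gamma$, and thus $\chi(s')\le\chi(s)+\varepsilon\gamma$. Since $|1-\langle\nu_k,\nu'_k\rangle|\le\gamma$, the first term is at most $2\eta\varepsilon\gamma$.

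Finally, $V(z_{k-1},\nu_k)-V(z_{k-1},\nu_{k-1})\le\varepsilon Z\eta/r\le\eta\varepsilon\gamma$. Summing up to an index at which $|z_k|=Z$ gives
$$\tfrac12Z^2-\varepsilon Z\le3\eta\varepsilon T(Z+\varepsilon)/r .$$
Treating $Z<\varepsilon$ and $Z\ge\varepsilon$ separately, we get $Z\le2\varepsilon+12\varepsilon\eta T/r$. By Lemma 1, $R(\eta)\le C(1/\eta+\eta\tau T+\eta^2\tau T^2)$.

For both classes of sets, the choice $\eta=\tau^{-1/3}T^{-2/3}$ gives regret $O(\tau^{1/3}T^{2/3})$. ∎

### 4.2 From Disagreement to Regret

While the adversary builds a gap, the agents may accumulate negative regret. The next lemma controls this cost.

Fix a ball $\mathbb B(o,2r_0)\subset X$. A *script* is a sequence of slides and kicks that starts with $a=b$. Its *toll* at $u\in X$ is the sum of $\langle n,a-u\rangle$ over the kicks of A, where $a$ is the state just before the kick.

**Lemma 7.** *Consider a script with $J$ moves, slides of total length $L$, kicks of length at most $\kappa\le m\eta$, and a final gap of length $\delta\le r_0$. Suppose that $L/\kappa+2J\le N/4$ and that the toll at some $u\in X$ is at most $D^2$. Then $R(\eta)\ge cT\delta$.*

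*Proof.* By Lemma 2, we may assume $16D/T\le\eta\le r_0$, since otherwise $R(\eta)\ge cT$. The script lasts at most $L/\eta+2mJ\le m(L/\kappa+2J)\le T/4$ rounds. Precede it by a slide from $x_0$ to its starting point, and follow it by a slide of B to $o$. These two slides take at most $2D/\eta+2\le T/4$ rounds.

A round of a slide that moves A from $a$ to $a^+$ has regret at least $(|a-u|^2-|a^+-u|^2)/(2\eta)$. A kick of A has zero regret and lowers $|a-u|^2$ by at most $2\langle n,a-u\rangle$. By telescoping, the regret so far is at least $-3D^2/(2\eta)$. Harvesting then gives
$$R(\eta)\ge\delta\lfloor T/4\rfloor-3D^2/(2\eta).$$
In the present range of $\eta$, Lemma 2(a) gives $1/\eta\le CR(\eta)$. The claim follows. ∎

### 4.3 Alternating Between Two Boundary Points

An *$r$-contact* is a pair $(p,v)$ with $p\in\partial X$, $|v|=1$ and $\mathbb B(p-rv,r)\subset X$. In this case $v\in\mathrm{NC}(p)$, and
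$$|w|^2\le2r\langle v,w\rangle\quad\Longrightarrow\quad p-w\in X.\tag{3}$$
The following fact is proved in Appendix B.

**Lemma 8.** *Let $d\ge2$ and let $X$ be smooth or strongly convex. There is $r>0$ such that, for every sufficiently small $\beta>0$, there are two $r$-contacts with $c\beta\le|v_1-v_2|\le C\beta$ and $|p_1-p_2|\le C\beta$.*

*Proof of the lower bounds in Theorem 6.* Apply Lemma 8 with $\beta=c_0\min(1,\sqrt{\eta\tau})$, and put
$$\alpha=|v_1-v_2|,\qquad\kappa=r\alpha^2/2,\qquad K=\lfloor1/(4\alpha^2)\rfloor .$$
We take the constant $c_0$ small enough that $\alpha\le1/8$, $r\alpha\le r_0$ and $\kappa\le m\eta$.

Start with $a=b=p_1$ and kick B along $\kappa v_1/2$. Then repeat the following cycle $K$ times:

1. Slide A to $p_1$ and kick it along $\kappa v_1$.
2. Slide B to $p_2$ and kick it along $\kappa v_2$.

After $k$ cycles, the gap is $\Delta_k=\kappa v_1/2+k\kappa(v_2-v_1)$. Halfway through the next cycle, it is $\Delta_k-\kappa v_1$. For $k\le K$, both vectors have length at most $\kappa/(2\alpha)$. Since $\langle v_1,v_2\rangle=1-\alpha^2/2$,
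$$\langle v_1,\Delta_k\rangle=\frac\kappa2(1-k\alpha^2)\ge\frac\kappa4,\qquad\langle v_2,\kappa v_1-\Delta_k\rangle=\frac\kappa2\Big(1-\frac{\alpha^2}2-k\alpha^2\Big)\ge\frac\kappa4 .$$

Step 1 requires $p_1-w\in X$ for $w\in\{\Delta_k,\ \kappa v_1,\ \Delta_k+\kappa v_1\}$. Step 2 requires $p_2-w\in X$ for $w\in\{\kappa v_1-\Delta_k,\ \kappa v_2,\ \kappa v_1-\Delta_k+\kappa v_2\}$. In each case, and for the initial kick, we have $\langle v_i,w\rangle\ge\kappa/4$ and $|w|^2\le\kappa^2/\alpha^2=r\kappa/2$. By (3), every move is allowed.

The final gap has length at most $\kappa/(2\alpha)\le r_0$ and at least $K\kappa\alpha-\kappa/2\ge r\alpha/32$. Each slide has length at most $|p_1-p_2|+\kappa/\alpha\le C\alpha$, so $L/\kappa+2J\le C\alpha^{-3}$. Agent A is kicked only at $p_1$, so the toll at $u=p_1$ is zero.

If $\eta\tau\ge CN^{-2/3}$, Lemma 7 applies and gives $R(\eta)\ge cT\min(1,\sqrt{\eta\tau})$. Otherwise, $T\sqrt{\eta\tau}=N(\eta\tau)^{3/2}/\eta\le C/\eta$. Together with Lemma 2(a), this proves (1) in both cases. Minimizing over $\eta$ gives $R^\star\ge c\tau^{1/3}T^{2/3}$. ∎

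## 5. The Worst Convex Body

In the previous construction, most rounds are spent travelling between two boundary points. On a narrow bevelled edge, very different normals occur close together, and this travel becomes cheap. For a fixed $q\ge3$, let
$$X_q=\{\xi\in\mathbb R^3:\ \max(|\xi_1|,|\xi_3|^q)\le\xi_2\le1\}.$$

**Theorem 9.** *In the Euclidean setup, every convex body satisfies $R^\star=O(\tau^{1/4}T^{3/4})$. On $X_q$,*
$$R(\eta)\ge cT\min\{1,(\eta\tau)^{1/q}\}\qquad\text{whenever }\eta\tau\ge CN^{-q/(2q-2)}.\tag{4}$$
*In particular, $R^\star=\Theta(\tau^{1/4}T^{3/4})$ on $X_3$.*

At the single-agent tuning $\eta=(\tau T)^{-1/2}$, inequality (4) gives regret at least $cTN^{-1/(2q)}$. For this tuning, no regret exponent below one is valid on all convex bodies in $\mathbb R^3$.

*Proof.* **Upper bound.** The last inner product in (2) is nonnegative, so $|z_k|^2\le4\varepsilon\eta T=8\eta^2\tau T$. Lemma 1 gives $R(\eta)\le C(1/\eta+\eta T\sqrt{\tau T})$. Take $\eta=\tau^{-1/4}T^{-3/4}$.

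**The script.** Let $\mu=c_0\min(1,\eta\tau)$ for a small constant $c_0$, and let $\theta=\mu^{1/q}$. We call the third coordinate the *height*. Between moves, B always has height $\theta$, while the height $\zeta$ of A decreases.

Start with $a=b=(2\mu,2\mu,\theta)$ and kick B along $\frac\mu2(1,-1,0)$. Slide B to $(-2\mu,2\mu,\theta)$, which puts A at $(-\frac32\mu,\frac32\mu,\theta)$. Kick B along $\frac\mu2(-1,-1,0)$. The gap is now $(0,-\mu,\zeta-\theta)$ with $\zeta=\theta$.

While $\zeta\ge\theta/2$, repeat the following three steps. Each consists of a slide and a kick, and $\zeta^+=\zeta-4q\mu\zeta^{q-1}$.

| A after the slide | B after the slide | Kick | Gap after the kick |
|---|---|---|---|
| $(0,\zeta^q,\zeta)$ | $(0,\zeta^q+\mu,\theta)$ | A along $4\mu(0,-1,q\zeta^{q-1})$ | $(0,3\mu,\zeta^+-\theta)$ |
| $(\mu,4\mu,\zeta^+)$ | $(\mu,\mu,\theta)$ | B along $2\mu(1,-1,0)$ | $(2\mu,\mu,\zeta^+-\theta)$ |
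| $(\mu,2\mu,\zeta^+)$ | $(-\mu,\mu,\theta)$ | B along $2\mu(-1,-1,0)$ | $(0,-\mu,\zeta^+-\theta)$ |

A cycle restores the first two coordinates of the gap and replaces $\zeta$ by $\zeta^+$.

**Feasibility.** Each kick vector $n$ is a positive multiple of the gradient of a constraint that is active at the kicked point. For small $c_0$, we have $0\le\zeta^+\le\zeta$, $6\mu\le1$ and $|n|\le\kappa:=5\mu\le m\eta$. The point $(0,\zeta^q,\zeta)$ lies in $X_q$. Every other point $a$, $b$, $a-n$ or $b-n$ in the script satisfies
$$\max(|\xi_1|,\mu)\le\xi_2\le6\mu,\qquad0\le\xi_3\le\theta,$$
and so lies in $X_q$ as well.

**Accounting.** Each cycle lowers $\zeta$ by at least $4q\mu(\theta/2)^{q-1}\ge c\mu^2/\theta$. There are thus at most $C\theta^2/\mu^2$ cycles. Slides preserve heights and have length $O(\mu)$, so $L/\kappa+2J\le C\mu^{-(2q-2)/q}$. The final gap has length between $\theta/2$ and $2\theta\le r_0$.

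A kick of A adds $4\mu(q-1)\zeta^q\le\theta(\zeta-\zeta^+)$ to the toll at $u=0$. The total toll is therefore at most $\theta^2\le D^2$, and Lemma 7 gives (4).

Finally, let $q=3$. If $\eta\tau\ge CN^{-3/4}$, then (4) gives $R(\eta)\ge cTN^{-1/4}$. Otherwise Lemma 2(a) gives the same bound. ∎

## 6. Discussion

### 6.1 Related Work

**Online learning with delays.** For a single learner, Quanrud and Khashabi (2015) and Joulani et al. (2016) analyze mirror descent along the order in which feedback arrives. With several agents there is no common such order. Hsieh et al. (2022) handle this for dual averaging by comparing every agent with one virtual sequence. Lemma 1 makes the same comparison. The drift is the additional term for mirror descent, and our lower bounds show that it cannot be removed.

**Stability of mirror descent.** Orabona and Pál (2018) show that mirror descent with varying learning rates can fail when the Bregman divergence is unbounded, and Fang et al. (2022) repair this by stabilization. Schlisselberg et al. (2025) study errors in solving the update at each round.

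Closest to Section 3, Vansover-Hager et al. (2026) show that mirror descent can amplify an initialization error exponentially in $\eta T$. Their construction for well-conditioned geometries uses a nonlinear objective and a regularizer chosen for the purpose. In Theorem 3, the losses are linear and the amplification comes from the projection alone. It occurs for every non-Euclidean norm in our setup with $d\ge3$, and it leads to matching regret bounds.

De Figueiredo and Karlovitz (1967) proved that, for $d\ge3$, radial projection is nonexpansive only in inner product spaces. Lemma 5 needs expansion that persists under composition. Its auxiliary norm $\phi$ is the construction of Rota and Strang (1960).

**Reflected paths.** Projected gradient descent is a discrete Skorokhod problem, known in the theory of hysteresis as the stop operator. Inequality (2) and the resulting general drift bound follow Tanaka (1979). The horizon-free drift bound for strongly convex sets is a discrete version of classical estimates for strictly convex sets (Krasnosel'skii and Pokrovskii, 1989; see also Vladimirov, 2013). We claim no novelty for these two bounds. Our contribution in the Euclidean setup is to determine how quickly reordering can build a gap and how much regret it causes.

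### 6.2 Polytopes Are Robust to Reordering

For every polytope, the Skorokhod map with normal reflection is Lipschitz in the supremum norm (Dupuis and Ishii, 1991; see also Krejčí and Vladimirov, 2001). For step inputs, this says that two recursions $y_k=\Pi(y_{k-1}+w_k)$ and $y'_k=\Pi(y'_{k-1}+w'_k)$ with $y_0=y'_0$ satisfy
$$\max_k|y_k-y'_k|\le C\max_k\Big|\sum_{j\le k}(w_j-w'_j)\Big| .$$
Lemma 1 then applies with $Z=C\varepsilon$ and gives $R^\star=O(\sqrt{\tau T})$. In any fixed dimension $d\ge2$, projected gradient descent thus keeps the optimal rate on the $\ell_1$ and $\ell_\infty$ balls, and loses it on every $\ell_p$ ball in between.

## 7. Concluding Remarks

We have measured the cost of the order dependence noted by Hsieh et al. (2022). It is polynomial for projected gradient descent on curved sets. On non-Euclidean balls in dimension at least three, it leaves only a logarithmic improvement over linear regret.

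Our results concern the plain method, with a constant learning rate and one update per message. They do not cover variants in which agents exchange iterates or sort and replay gradients. The constants in Theorem 3 come from a compactness argument, so we do not quantify the horizon at which the effect becomes visible. We also leave open the exact exponent for sets outside the classes treated here, such as spectrahedra, and the behavior under random arrival orders.

## Appendix A. Proof of Lemma 2

Both parts use one agent and no delay.

(a) Choose $u\in X$ with $|x_0-u|\ge D/2$, and use the constant gradient $(x_0-u)/|x_0-u|$. The regret of round $t$ is at least $D/2-C\eta(t-1)$. This is at least $D/4$ for the first $\min(T,\lfloor D/(4C\eta)\rfloor+1)$ rounds. Use zero losses afterwards.

(b) In the Euclidean setup, let $[p,p']$ be a diameter of $Y$. In the norm-ball setup, take any $p\in\partial Y$ and $p'=-p$. In both cases, $\Pi$ acts on the line through $p$ and $p'$ by clipping to $[p,p']$. Write $p'-p=lv$ with $|v|=1$.

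Move the state to $p$, which takes a bounded number of rounds since $\eta\ge\eta_0$. Then alternate the gradients $-v$ and $v$. The state alternates between $p$ and $p+\min(\eta,l)v$. Each pair of rounds has regret
$$\langle v,Q(p+\min(\eta,l)v)-Q(p)\rangle .$$
This equals $\min(\eta,l)$ in the Euclidean setup and $\min(\eta,l)\|v\|_*^2$ in the norm-ball setup. Summing over the pairs proves the claim. ∎

## Appendix B. Proof of Lemma 8

**Smooth sets.** As noted in Section 4.1, every boundary point forms an $r$-contact with its unit normal. Let $[p_0,p_1]$ be a diameter of $X$ and put $v_1=(p_1-p_0)/D$. Since $X\subset\mathbb B(p_0,D)$, every $x\in X$ satisfies $\langle v_1,p_1-x\rangle\ge|p_1-x|^2/(2D)$.

Choose a unit vector $v_2$ with $|v_1-v_2|=\beta$, and let $p_2$ maximize $\langle v_2,\cdot\rangle$ on $X$. Then
$$\frac{|p_1-p_2|^2}{2D}\le\langle v_1-v_2,p_1-p_2\rangle\le\beta|p_1-p_2|,$$
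so $|p_1-p_2|\le2D\beta$.

**Strongly convex sets.** Take $r=r_0$ and let $X'=\{x:\mathbb B(x,r)\subset X\}$. This is a convex body containing $\mathbb B(o,r)$. Each $x\in\partial X'$ is at distance exactly $r$ from $\partial X$, and so gives an $r$-contact $(x+rv,v)$.

For two such contacts, adding the strong convexity inequalities yields $|p_1-p_2|\le\rho|v_1-v_2|$. Consequently, $|x_1-x_2|\le(\rho+r)|v_1-v_2|$.

The orthogonal projection of $\partial X'$ onto a hyperplane contains a $(d-1)$-dimensional ball of radius $r$. Hence $\partial X'$ contains at least $c\beta^{-(d-1)}$ points at mutual distance at least $\beta$. By the pigeonhole principle on the unit sphere, two of them have $|v_1-v_2|\le C\beta$. For this pair, $|v_1-v_2|\ge\beta/(\rho+r)$ and $|p_1-p_2|\le C\beta$. ∎
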